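# Approximate Labeling with Exact Label Costs: A Complete Classification

Claude

*Autonomous unpublished manuscript*

## Abstract

The primal-dual algorithms for semimetric labeling can lose a constant factor on the separation costs while losing nothing on the label costs. We determine how far this guarantee extends. For every fixed finite label set and every fixed finite family of rational cost functions, of any arity, one of three cases occurs. In the first, a constant factor is attained in polynomial time and certified by a dual solution. In the second, a randomized algorithm attains a factor $O(\sqrt{\log n})$ and a square-root loss; assuming the Unique Games Conjecture, this loss has the optimal order and constant factors are NP-hard. In the third, attaining any factor is NP-hard. When all interaction terms are separation costs that vanish on constant labelings, the second case does not occur and the first is solved by one graph cut.

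## 1 Introduction

In a labeling problem, each of $n$ vertices receives a label from a finite set $L$. A labeling $x$ has cost $C(x)=D(x)+S(x)$, where $D$ collects the label costs and $S\ge0$ collects the separation costs. Komodakis and Tziritas [1] treated separation costs given by a semimetric $d$. Their algorithm PD1 relaxes the complementary slackness conditions of the edges and keeps those of the vertices exact. After a rescaling of the edge weights, it returns $x$ with

$$C(x)\le D(x')+f\,S(x')\qquad\text{for every labeling }x', \tag{1}$$

where $f=2d_{\max}/d_{\min}$. The guarantees for metrics in [2, 3] have the same form.

This form matters in applications. Label costs are usually negative log-likelihoods, so they may have either sign and are defined only up to additive constants. Such constants change an approximation ratio, but they do not affect (1). Since [1] shows that the triangle inequality is not needed for (1), it is natural to ask what is needed.

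Two kinds of classification are known. The first concerns exact minimization with arbitrary label costs [4, 5, 6]. The second concerns approximation. It includes ratios for the whole cost [7, 8], ratios for label costs under hard constraints [9, 10], and robust satisfiability, where there are no label costs to preserve [11, 12]. Neither kind answers the question. For example, Vertex Cover has approximation ratio 2, while (1) with any $f$ would solve it exactly.

The main contributions of this paper are the following. Throughout, the label set and the finite family of cost functions are fixed, all costs are finite, and constants depend on this fixed data.

- A classification of all such families into three cases (Theorem 2.1). No symmetry, positivity or bound on the arity is assumed, and $D$ may contain interaction terms as well as label costs.
- In the first case, a deterministic algorithm that achieves (1) with constant $f$ and returns a dual solution proving it.
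- In the second case, a randomized algorithm with $f=O(\sqrt{\log n})$ and with additive loss $O(\sqrt{W\,S(x')})$, where $W$ is the total separation weight. The latter has the optimal order under the Unique Games Conjecture. Such bounds were known for unique games without label costs [13, 14], and a square-root loss with preserved marginals was known for cuts [15]. Here they follow, unless P = NP, whenever any factor is attainable.
- When $D$ has only label costs and the separation costs vanish on constant labelings, a proof that either one graph cut achieves a constant $f$ or every factor is NP-hard (Theorem 7.1).

All the algorithms rest on one new routine, which orders the labels at each vertex so that threshold rounding respects every constraint of the family. The hardness statements follow from [4, 5, 16, 17] by short reductions.

## 2 The primal-dual framework

A *model* consists of a set $L$ of $k$ labels and two finite sets $\Lambda,\Gamma$ of rational functions on powers of $L$. The functions in $\Gamma$ are nonnegative and not identically zero. Let $r\ge1$ bound their arities and those in $\Lambda$.

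An instance has $n\ge2$ vertices, rational label costs $c_{p,a}$ of either sign, and a list of terms. A term $e$ has a rational weight $w_e\ge0$, a function $\phi_e$ and a tuple of vertices, whose labels we denote by $x_e$. It is either an *exact term*, with $\phi_e\in\Lambda$, or a *separation term*, with $\phi_e\in\Gamma$. We put

$$D(x)=\sum_p c_{p,x_p}+\sum_{e\text{ exact}}w_e\phi_e(x_e),\qquad S(x)=\sum_{e\text{ sep.}}w_e\phi_e(x_e),\qquad W=\sum_{e\text{ sep.}}w_e .$$

The setting of [1] is $\Lambda=\emptyset$, $\Gamma=\{d\}$. We write $s\lesssim t$ if $s\le Kt$ for a constant $K$ depending only on the model.

### 2.1 Labeling as a linear program

A fractional solution $\pi$ has a distribution on labels for each vertex and a distribution $\pi_e$ on tuples for each term. The marginals of $\pi_e$ must be the distributions of its vertices. The costs $D(\pi)$ and $S(\pi)$ are defined by taking expectations term by term.

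The program $\mathrm{LP}_f$ minimizes $D(\pi)+fS(\pi)$. Its dual is

$$\max\sum_p y_p\quad\text{s.t.}\quad y_p\le c_{p,a}+\sum_{(e,j)\text{ at }p}y_{e,j,a}\ \ \forall p,a,\qquad \sum_j y_{e,j,t_j}\le \bar w_e\phi_e(t)\ \ \forall e,t .$$

Here $(e,j)$ is at $p$ if $p$ is the $j$-th vertex of $e$. The weight $\bar w_e$ is $fw_e$ for separation terms and $w_e$ otherwise. By weak duality, (1) is certified by any feasible $y$ with

$$C(x)\le\sum_p y_p. \tag{2}$$

### 2.2 The three cases

Let $\mathcal Z$ be the finite set consisting of the following relations:

- the zero sets $\{t:\phi(t)=0\}$, for $\phi\in\Gamma$;
- the sets of minimizers of $\phi(t)-\sum_j u_j(t_j)$, for $\phi\in\Lambda$ and arbitrary $u_j:L\to\mathbb Q$.

Let $\mathcal R$ consist of all relations definable from $\mathcal Z$, equality and the subsets of $L$ by conjunction and existential quantification.

An operation on $L$ is *conservative* if it always returns one of its arguments. It *preserves* a relation if the relation is closed under its coordinatewise application. A conservative operation that preserves $\mathcal Z$ also preserves $\mathcal R$.

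The model is **tame** if $\mathcal Z$ is preserved by conservative binary operations $\sqcap,\sqcup$ and conservative ternary operations $\mathrm{mj},\mathrm{mn}$ such that, for all $a\ne b$:

1. $\{a\sqcap b,\ a\sqcup b\}=\{a,b\}$;
2. either $a\sqcap b=b\sqcap a$, or $\mathrm{mj}$ and $\mathrm{mn}$ act on $\{a,b\}$ as majority and minority respectively.

The model is **rigid** if the only permutations of subsets of $L$ whose graphs lie in $\mathcal R$ are identities.

**Theorem 2.1.** *Fix a model.*

**(a)** *If it is tame and rigid, there are a constant $f$ and a deterministic polynomial-time algorithm that returns a labeling $x$ and a feasible dual solution of $\mathrm{LP}_f$ satisfying (2).*

**(b)** *If it is tame, there are a constant $f$ and a randomized algorithm with polynomial expected time that returns $x$ with*

$$C(x)\le D(x')+f\min\Big\{\sqrt{\log n}\;S(x'),\ \sqrt{W S(x')}\Big\}\qquad\text{for all }x'.$$

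*If the model is not rigid and the Unique Games Conjecture holds, then (1) is NP-hard to achieve for every constant $f$. So is $C(x)\le D(x')+\kappa\sqrt{WS(x')}$ for all $x'$, for some constant $\kappa>0$.*

**(c)** *If it is not tame, it is NP-hard to find $x$ such that $C(x)\le D(x')$ for all $x'$ with $S(x')=0$.*

### 2.3 An intuitive view of the rounding and some terminology

Given a fractional solution, each vertex lays out its labels along $[0,1)$ as intervals whose lengths are their probabilities. One uniform $\theta\in[0,1)$ then selects a label at every vertex, as in [18]. This preserves the expected label costs whatever the orders of the intervals are.

The difficulty lies in choosing the orders, since a single order of $L$ need not exist even in case (a). They must fit together exactly across a constraint that is fractionally satisfied. They must also change little when a small amount of mass moves, even if a label disappears.

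We work in finite probability spaces and identify events that differ by a null set. A *family* $\mathbf A=(A_a)_{a\in B}$, with $B\subseteq L$, consists of disjoint events of positive mass $\pi(A_a)$. They need not cover the space. The restriction to $X\subseteq B$ is written $\mathbf A|X$.

An *isomorphism* is a bijection between subsets of $L$ whose graph lies in $\mathcal R$. *Renaming* a family means reindexing it by an isomorphism.

A *congruence* on $B$ is an equivalence relation on $B$ that lies in $\mathcal R$. It is *proper* if it has at least two classes. For a congruence $\alpha$, the family $\mathbf A/\alpha$ has one event per class, namely the union of the events of that class, indexed by a representative. Two choices of representatives differ by a renaming, because the bijection between them is a restriction of $\alpha$.

## 3 The ORDER routine

In Sections 3–5 the model is tame, and we fix its four operations. For $a\neq b$, write $a\to b$ if $a\sqcap b=b\sqcap a=a$. The *type* $\tau(a,b)$ is $+1$ if $a\to b$, is $-1$ if $b\to a$, and is $0$ otherwise.

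### 3.1 The structure of the relations

We begin with standard consequences of tameness (compare [4, 5]).

**Properties 3.1.**

**(a)** *A relation in $\mathcal R$ of arity at least two contains every tuple whose pairs of coordinates all lie in the corresponding binary projections.*

**(b)** *Let $R\in\mathcal R$ contain $(a,b)$ and $(c,d)$ but not $(a,d)$. Then $\tau(a,c)=\tau(b,d)$. If also $(c,b)\in R$, this type is nonzero.*

**(c)** *Isomorphisms preserve types. If $a,a'$ lie in one class of a congruence and $c$ lies in another, then $\tau(a,c)=\tau(a',c)$.*

**Proof:** (a) Let $m(x,y,z)=((x\sqcap y)\sqcup(y\sqcap z))\sqcup(x\sqcap z)$. This is the majority operation on a pair of nonzero type and a projection on a pair of type zero. Hence $\mathrm{mj}(m(x,y,z),m(y,z,x),m(z,x,y))$ is a majority operation on all of $L$. The claim is now the Baker–Pixley theorem [19].

(b) Note that $a\ne c$ and $b\ne d$. Apply $\sqcap$ and $\sqcup$ to $(a,b)$ and $(c,d)$, in either order. The two results are either the original tuples or $(a,d)$ and $(c,b)$, and the latter is excluded. Thus $\sqcap$ selects the same argument in both coordinates, so the types agree. If they are zero and $(c,b)\in R$, then $\mathrm{mn}$ applied to $(a,b),(c,b),(c,d)$ gives $(a,d)$, a contradiction.

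(c) Apply (b) to two tuples of the isomorphism, or to the tuples $(a,a'),(c,c)$ of the congruence. □

For sets, $X\to Y$ means $a\to c$ for all $a\in X$ and $c\in Y$. A *split* of $B$ is a partition into nonempty sets $B_1,B_2$ with $B_1\to B_2$. We view a relation $R\subseteq B\times B'$ as a bipartite graph on disjoint copies of $B$ and $B'$.

**Lemma 3.2.** *Let $R\subseteq B\times B'$ be connected and lie in $\mathcal R$. If $d\in B'$ is adjacent to exactly one of two labels of $B$, then a split of $B$ separates these labels.*

**Proof:** Let $N$ be the set of neighbors of $d$. Delete $N$ from the graph, and consider the components that meet $B\setminus N$. Each contains an edge.

For an edge $(a,b)$ of such a component $H$ and any $c\in N$, property 3.1(b) gives $\tau(a,c)=\tau(b,d)$. Since $H$ is connected, all these types have one value $\tau_H$. Since $R$ is connected, some $b\in H\cap B'$ is adjacent to some $c\in N$. The second part of 3.1(b) then gives $\tau_H\ne0$. Hence $B\setminus N=B^-\cup B^+$ with $B^-\to N\to B^+$.

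We claim that $B^-\to B^+$. Let $H$ meet $B^-$ and let $H'$ meet $B^+$. For edges $(a,b)$ of $H$ and $(a',b')$ of $H'$, we have $(a,b')\notin R$, so $\tau(a,a')=\tau(b,b')$. By connectivity this value does not depend on the two edges.

Choose $b$ adjacent to some $c\in N$. Applying 3.1(b) to $(a',b')$ and $(c,b)$ gives $\tau(b',b)=\tau(a',c)=-1$. Thus $b\to b'$, and so $a\to a'$, as claimed.

A label outside $N$ is therefore separated from $N$ by the split $(B^-,N\cup B^+)$ or by the split $(B^-\cup N,B^+)$. □

**Lemma 3.3.** *If $|B|\ge2$ and $B$ has no split, then some proper congruence on $B$ contains all the others.*

**Proof:** The equivalence generated by two congruences is an iterated composition of them, hence a congruence. It suffices to show that two proper congruences $\alpha,\beta$ cannot generate $B^2$.

Suppose they do. Join an $\alpha$-class to a $\beta$-class when they intersect. This bipartite graph is connected and has at least two vertices on each side. If it is not complete, let $X=B$. Otherwise, let $X$ be $B$ with one of the intersections removed; this deletes one edge and leaves the graph connected.

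In both cases the relation $\{(a,b)\in B^2:\exists c\in X,\ a\,\alpha\,c,\ c\,\beta\,b\}$ lies in $\mathcal R$, is connected, and is not $B^2$. Lemma 3.2 gives a split, a contradiction. □

### 3.2 Constructing the order

The first sides of two splits of $B$ are nested, since otherwise some pair would have both $a\to c$ and $c\to a$. The splits therefore divide $B$ into *layers* $B_1,\dots,B_m$ with $B_i\to B_j$ for $i<j$, and no layer has a split. Call $B$ *prime* if $|B|\ge2$, it has no split, and its only proper congruence is equality.

A *tie-breaker* TIE assigns to each family a linear order of its index set, in a way that commutes with renaming. We also fix *shifts* $s_2,\dots,s_k\in[0,1)$. The routine in Fig. 1 follows the pattern of modular decomposition [20], with an additional step for prime sets.

> **ORDER**$(\mathbf A)$, for a family indexed by $B$:
>
> 1. If $|B|\le1$, return the only order.
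> 2. If $B$ has a split, list its layers in turn, ordering $B_i$ by ORDER$(\mathbf A|B_i)$.
> 3. Otherwise, if $B$ is not prime, let $\alpha$ be its largest proper congruence. List the classes according to ORDER$(\mathbf A/\alpha)$, ordering each class $X$ by ORDER$(\mathbf A|X)$.
> 4. If $B$ is prime, give $a$ the *level* $\lfloor\log_2\pi(A_a)+s_{|B|}\rfloor$. Let $Y$ be the set of labels of lowest level. Return TIE$(\mathbf A|Y)$ followed by ORDER$(\mathbf A|(B\setminus Y))$.

**Fig. 1:** Pseudocode for ORDER. Every recursive call has a smaller index set.

**Properties 3.4.** *For every tie-breaker and all shifts:*

**(a)** *ORDER commutes with renaming.*

**(b)** *For every split $(B_1,B_2)$, ORDER$(\mathbf A)$ is ORDER$(\mathbf A|B_1)$ followed by ORDER$(\mathbf A|B_2)$.*

**(c)** *For every congruence $\alpha$ on $B$, ORDER$(\mathbf A)$ lists the classes one after another according to ORDER$(\mathbf A/\alpha)$, and orders each class $X$ by ORDER$(\mathbf A|X)$.*

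**Proof:** (a) Renaming preserves splits, congruences, masses and the tie-breaker, so the claim follows by induction on $|B|$. In particular, step 3 does not depend on the representatives.

(b) The layers of $B$ are those of $B_1$ followed by those of $B_2$.

(c) We use induction on $|B|$, and may assume that $\alpha$ is proper and is not equality.

Suppose first that $B$ has no split. Step 3 then uses a congruence $\beta\supseteq\alpha$. Apply the induction hypothesis to $\alpha$ on each $\beta$-class, and to $\beta$ on the representatives indexing $\mathbf A/\alpha$. Together these give the claim.

Now let $(B_1,B_2)$ be a split. If a class $X$ meets both sides, then 3.1(c) gives $B_1\setminus X\to X\to B_2\setminus X$. By 3.1(c) again, no other class meets both sides. Moving all of $X$ to a suitable side therefore gives a split whose sides are unions of classes. It induces a split of the representatives. Apply (b) to $\mathbf A$ and to $\mathbf A/\alpha$, and the induction hypothesis to each side. □

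Lay out half-open intervals of lengths $\pi(A_a)$, starting at $0$, according to ORDER$(\mathbf A)$. Let $Q_{\mathbf A}(\theta)$ be the label whose interval contains $\theta$, or $\bot$ if there is none. The next lemma shows that the orders fit together.

**Lemma 3.5.** *Let $\mathbf A,\mathbf A'$ be families indexed by $B,B'$, and let $R\subseteq B\times B'$ lie in $\mathcal R$ and have no isolated vertices. Suppose that $\bigcup_{a\in X}A_a=\bigcup_{b\in X'}A'_b$ for every component of $R$ with sides $X,X'$.*

**(a)** *$R$ is closed under coordinatewise minimum and maximum in the two orders.*

**(b)** *If some nonnegative measure on $R$ has the masses of $\mathbf A$ and $\mathbf A'$ as its marginals, then $(Q_{\mathbf A}(\theta),Q_{\mathbf A'}(\theta))\in R$ for every $\theta\ge0$ below the total mass.*

**Proof:** (a) It suffices to show that, whenever $(a,b),(c,d)\in R$ and $(a,d)\notin R$, the label $a$ precedes $c$ exactly when $b$ precedes $d$.

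The components of $R$ define congruences $\alpha$ on $B$ and $\alpha'$ on $B'$, as powers of $R\circ R^{-1}$ and $R^{-1}\circ R$. The bijection between corresponding representatives is a restriction of $\alpha\circ R$, so it is an isomorphism. By hypothesis it renames $\mathbf A/\alpha$ to $\mathbf A'/\alpha'$. By 3.4(a,c), the components appear in the same order on both sides. This settles the case of two edges in different components.

Suppose both edges lie in the component with sides $X,X'$. By Lemma 3.2, applied in both directions, a split of $X$ separates $a,c$ and a split of $X'$ separates $b,d$. By 3.4(b,c), both pairs are ordered according to their types. These types agree by 3.1(b).

(b) Among such measures, take one that maximizes the integral of the product of the two ranks. Suppose two tuples of its support were ordered oppositely in the two coordinates. Moving equal mass from them to their minimum and maximum would preserve the marginals and increase the integral. Hence the support is a chain, and the measure is the image of Lebesgue measure under $(Q_{\mathbf A},Q_{\mathbf A'})$. Since the intervals are half-open, every pair that occurs has positive measure. □

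### 3.3 Stability of the order

For two families in the same space, take missing events to be empty and put

$$\delta(\mathbf A,\mathbf A')=\sum_{a\in L}\pi(A_a\triangle A'_a).$$

The *weight* of a pair of labels $a,c$ is the least of the four masses $\pi(A_a),\pi(A_c),\pi(A'_a),\pi(A'_c)$.

Let $\omega$ be concave and nondecreasing on $[0,\infty)$, with $\omega(0)=0$ and $\omega(t)\ge t$. Then $\omega(ht)\le h\,\omega(t)$ for $h\ge1$. A random tie-breaker is *$\omega$-stable* if, for any two families with the same index set and any pair $a,c$ in it,

$$\text{weight}(a,c)\cdot\Pr[\text{TIE orders }a,c\text{ differently in the two families}]\le\omega(\delta(\mathbf A,\mathbf A')).$$

From now on the shifts are uniform, mutually independent, and independent of the tie-breaker.

**Lemma 3.6.** *If the tie-breaker is $\omega$-stable, then any two families in the same space satisfy*

$$\mathbb E\,\big|\{\theta\ge0:Q_{\mathbf A}(\theta)\ne Q_{\mathbf A'}(\theta)\}\big|\lesssim\omega(\delta(\mathbf A,\mathbf A')).$$

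**Proof:** Write $\delta=\delta(\mathbf A,\mathbf A')$ and assume $\delta>0$. Let $I(\mathbf A,\mathbf A')$ be the largest weight of a pair in $B\cap B'$ that ORDER places differently in the two families, or $0$ if there is none.

Put $t=I(\mathbf A,\mathbf A')+\delta$. The labels with $\pi(A_a)>t$ occur in both families, in the same relative order. Every other label has mass at most $2t$ in each family. The interval endpoints of the former labels therefore move by at most $\delta+2kt$, and the set in the lemma has measure $\lesssim t$. It remains to prove

$$\mathbb E\,I(\mathbf A,\mathbf A')\lesssim\omega(\delta). \tag{3}$$

We use induction on the size $u$ of $U=B\cup B'$. The case $u\le1$ is trivial. There are at most $k$ steps, so the constant may grow at each one.

*Case 1: both $B$ and $B'$ are proper subsets of $U$.* Let $\mathbf A''=\mathbf A|(B\cap B')$. It is within $\delta$ of both families. A reversed pair of weight $h$ is also reversed between $\mathbf A''$ and one of them, with weight at least $h$. Thus

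$$I(\mathbf A,\mathbf A')\le I(\mathbf A,\mathbf A'')+I(\mathbf A'',\mathbf A').$$

Both unions of index sets on the right are smaller than $U$, so (3) follows by induction. This argument applies to any two families indexed by proper subsets of $U$, and their orders do not involve $s_u$.

*Case 2: $U$ has a split.* By 3.4(b), a reversed pair lies within one side. Apply induction to the restrictions to the two sides.

*Case 3: $U$ has a proper congruence $\alpha$ other than equality.* It restricts to congruences on $B$ and $B'$. After renaming, both quotient families are indexed within one set of representatives for $U$. By 3.4(c), a reversed pair either lies within a class or gives a reversed pair of classes of at least the same weight. Restrictions and quotients do not increase $\delta$, so induction applies.

*Case 4: $U$ is prime.* Obtain $\mathbf A^\circ$ from $\mathbf A$ by deleting the labels of lowest level if $B=U$, and by deleting nothing otherwise. Define $\mathbf A'^\circ$ likewise. Both are indexed by proper subsets of $U$, and their orders are restrictions of the original ones.

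Let $\mu=\min_{a\in U}\pi(A_a)$ and $\nu=\max(\mu,\delta)$. A deleted label has mass at most $2(\mu+\delta)\le4\nu$ in the family from which it is deleted. Hence

$$I(\mathbf A,\mathbf A')\le4\nu+I(\mathbf A^\circ,\mathbf A'^\circ),\qquad \delta(\mathbf A^\circ,\mathbf A'^\circ)\le(8k+1)\nu .$$

The two smaller families are determined by $s_u$. Case 1 therefore gives, for every value of $s_u$,

$$\mathbb E[I(\mathbf A,\mathbf A')\mid s_u]\lesssim\omega(\nu). \tag{4}$$

If $\mu\le2\delta$, this proves (3).

Otherwise $B=B'=U$ and all masses exceed $\mu/2$. The probability that some label has different levels in the two families is at most

$$\sum_a\big|\log_2\pi(A_a)-\log_2\pi(A'_a)\big|\le3\delta/\mu .$$

By (4), this event contributes $\lesssim(\delta/\mu)\,\omega(\mu)\le\omega(\delta)$ to the expectation.

When all levels agree, both calls use the same set $Y$, and a reversed pair lies within $Y$ or within $U\setminus Y$. Pairs within $Y$ contribute at most $k^2\omega(\delta)$ by stability. Pairs within $U\setminus Y$ are covered by induction. □

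## 4 The ROUND algorithm

### 4.1 Algorithm overview

Fix a fractional solution $\pi$. In the probability space of a term containing $p$, let $\mathbf A^p$ be the family of non-null events "$p$ has label $a$". (For a vertex in no term, use its own distribution.) We use only tie-breakers for which ORDER$(\mathbf A^p)$ is the same at every occurrence of $p$.

> **ROUND**$(\pi)$:
>
> 1. Draw the shifts and the tie-breaker.
> 2. Compute ORDER$(\mathbf A^p)$ for every vertex $p$.
> 3. Draw $\theta\in[0,1)$ uniformly and set $x_p=Q_{\mathbf A^p}(\theta)$.

**Fig. 2:** Pseudocode for ROUND.

**Theorem 4.1.** *Let the model be tame, and let the tie-breaker be $\omega$-stable in the space of each term.*

**(a)** *For every outcome of step 1, each $x_p$ has exactly its fractional distribution, and $\mathbb E_\theta D(x)\le D(\pi)$.*

**(b)** *For a separation term $e$, let $\varepsilon_e=\pi_e(\phi_e>0)$. Then $\mathbb E\,\phi_e(x_e)\lesssim\omega(\varepsilon_e)$.*

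**Proof:** (a) The claim about marginals is immediate, and it covers label costs and unary terms. Consider any other exact term. Let its function be $\phi$ and its marginals be $z_j$, with supports $B_j$.

The least expectation of $\phi$ over all couplings of the $z_j$ equals, by duality,

$$\max\Big\{\sum_j\langle u_j,z_j\rangle:\ \sum_ju_j(t_j)\le\phi(t)\ \ \forall t\in\textstyle\prod_jB_j\Big\}.$$

Choose a rational optimum in a minimal face of this polyhedron, and let $R$ be its set of tight tuples. Extending each $u_j$ by very negative values outside $B_j$ shows that $R\in\mathcal Z$. By complementary slackness, $R$ supports a coupling of the $z_j$.

At a minimal face, the tight constraint vectors span all the constraint vectors. Let $X,X'$ be the sides of a component of a binary projection $R_{ij}$. The linear identity $1_X(t_i)=1_{X'}(t_j)$ holds on $R$, so it holds on all of $\prod_jB_j$. Thus $X=B_i$ and $X'=B_j$, and $R_{ij}$ is connected.

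Lemma 3.5 now applies to every $R_{ij}$, since both unions of events are the whole space. By 3.1(a), $x_e\in R$ for every $\theta$. Hence

$$\mathbb E_\theta\,\phi(x_e)=\sum_j\langle u_j,z_j\rangle\le\mathbb E_{\pi_e}\phi .$$

(b) Let $R$ be the zero set of $\phi_e$. We may assume $\varepsilon_e<1$. Let $\mathbf A^j$ be the family of the $j$-th vertex of $e$. Form $\mathbf G^j$ by intersecting its events with $R$ and discarding those that become null. Then $\delta(\mathbf A^j,\mathbf G^j)=\varepsilon_e$.

Restrict $R_{ij}$ to the index sets of $\mathbf G^i$ and $\mathbf G^j$. Every tuple of $R$ with positive mass gives an edge of this relation. So it has no isolated vertices, and the two sides of each component define the same event. The restriction of $\pi_e$ to $R$ supplies the measure required by Lemma 3.5(b).

By 3.1(a), the tuple $(Q_{\mathbf G^j}(\theta))_j$ lies in $R$ whenever $\theta<1-\varepsilon_e$. For a unary term this is immediate. Lemma 3.6 now gives

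$$\Pr[x_e\notin R]\le\varepsilon_e+\sum_j\Pr\big[Q_{\mathbf A^j}(\theta)\ne Q_{\mathbf G^j}(\theta)\big]\lesssim\omega(\varepsilon_e).$$

Since $\phi_e$ is bounded, the claim follows. □

The positive values of the functions in $\Gamma$ are bounded away from zero, so

$$\sum_{e\text{ sep.}}w_e\varepsilon_e\lesssim S(\pi). \tag{5}$$

### 4.2 Rigid models

**Proof of Theorem 2.1(a):** In a rigid model there is at most one isomorphism between any two label sets. Choose an order on one set in each isomorphism class, and transport it to the others.

This defines a tie-breaker that depends only on the index set. It is therefore $\omega$-stable with $\omega(t)=t$, and ORDER$(\mathbf A^p)$ depends only on the distribution at $p$ and the shifts. By Theorem 4.1 and (5), there is an integer constant $f$ such that

$$\mathbb E\,C(x)\le D(\pi)+fS(\pi)$$

for every fractional solution $\pi$. Solve $\mathrm{LP}_f$ and its dual, and round the optimal $\pi$. The right side is then $\sum_py_p$.

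Only $O(n2^k)$ masses occur in the calls to ORDER. Each shift thus has $O(n2^k)$ intervals of equivalent values, with rational breakpoints in the variable $2^{s_j}$. Given the orders, $\theta$ has $O(nk)$ intervals of equivalent values. Since $k$ is fixed, all outcomes can be listed in polynomial time, and the cheapest satisfies (2). □

## 5 Extending ROUND to all tame models

A nontrivial permutation in $\mathcal R$ rules out a tie-breaker that sees only label names. We instead order the events themselves, which automatically commutes with renaming.

Consider the following standard semidefinite relaxation. It has consistent distributions on the labelings of all sets of at most $3r$ vertices. In addition, the matrix $(\pi(A\cap A'))$, indexed by the events that depend on at most $r$ vertices, is positive semidefinite.

Every labeling is feasible for this relaxation, and every feasible solution gives a fractional solution in the sense of Section 2.1. There are polynomially many events, and they have vectors $v(A)$ with $\langle v(A),v(A')\rangle=\pi(A\cap A')$.

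### 5.1 Two tie-breakers

The first is the random hyperplane of [21].

**Lemma 5.1.** *Ordering events by $\langle g,v(A)\rangle$, for one standard Gaussian vector $g$, is $\omega$-stable with $\omega(t)=t+\sqrt t$.*

**Proof:** Consider a pair $a,c$ of weight $h$ in two families at distance $\delta$. Put $u=v(A_a)-v(A_c)$ and $u'=v(A'_a)-v(A'_c)$. Then $\|u\|^2\ge2h$ and $\|u-u'\|\le\sqrt{2\delta}$.

A random hyperplane separates $u$ from $u'$ with probability at most $\|u-u'\|/\|u\|\le\sqrt{\delta/h}$. Multiplying by $h\le1$ gives at most $\sqrt\delta$. Ties have probability zero. □

The second uses the orthogonal separators of Chlamtáč, Makarychev and Makarychev, together with their normalization.

**Theorem (Orthogonal separators [14]).** *Suppose that the squared distances among $N$ unit vectors and the origin satisfy the triangle inequality. One can sample in polynomial time a subset $T$ of the vectors such that, for some $\rho\ge1/\mathrm{poly}(N)$ and $1\le\Delta=O(\sqrt{\log (N+1)})$:*

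- *each vector lies in $T$ with probability $\rho$;*
- *two orthogonal vectors both lie in $T$ with probability at most $\rho/2$;*
- *$T$ contains exactly one of $u,u'$ with probability at most $\rho\Delta\|u-u'\|^2$.*

**Lemma 5.2.** *There is an $\omega$-stable tie-breaker with $\omega(t)=O(\sqrt{\log n})\,t$ that can be sampled in polynomial expected time.*

**Proof:** For non-null events, take unit vectors $\hat v(A)$ with

$$\langle\hat v(A),\hat v(A')\rangle=\pi(A\cap A')\cdot\min\{1/\pi(A),1/\pi(A')\}.$$

They exist because both factors are positive semidefinite kernels.

Any three events have a joint distribution. In it, the squared distances of their vectors are the measures of the symmetric differences of the sets $A\times[0,1/\pi(A)]$, and the origin corresponds to the empty set. The triangle inequalities follow. Disjoint events have orthogonal vectors, and

$$\|\hat v(A)-\hat v(A')\|^2\le\frac{2\pi(A\triangle A')}{\max\{\pi(A),\pi(A')\}} .$$

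Draw independent separators $T_1,T_2,\dots$, and order the events lexicographically by their membership sequences. Each separator distinguishes two given disjoint events with probability at least $\rho$. Polynomially many therefore suffice, in expectation, to distinguish all disjoint pairs.

Consider a pair $a,c$ of weight $h$ in two families at distance $\delta$. Let $J$ be the first index that distinguishes $A_a$ from $A_c$, so $\mathbb EJ\le1/\rho$. A reversal requires some $T_i$ with $i\le J$ to distinguish $A_a$ from $A'_a$, or $A_c$ from $A'_c$. For a given $i$ this has probability at most $2\rho\Delta\delta/h$, and $T_i$ is independent of the event $J\ge i$.

Summing over $i$ bounds the probability of a reversal by $2\Delta\delta/h$. We may take $\omega(t)=2\Delta t$. □

### 5.2 The resulting guarantees

**Proof of the algorithmic part of Theorem 2.1(b):** Scale the instance so that $D$ and $S$ take integer values.

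For a parameter $\lambda\ge1$, minimize $D(\pi)+\lambda S(\pi)$ over the relaxation. The uniform distribution gives a relative interior point. The ellipsoid method [22] therefore finds an exactly feasible $\pi$ with

$$D(\pi)+\lambda S(\pi)\le D(x')+\lambda S(x')+\tfrac14\qquad\text{for all }x'. \tag{6}$$

The finite precision of the vectors and random variables changes probabilities by exponentially small amounts. We absorb these in the same additive term.

Theorem 4.1(a) holds for every outcome of the orders. Markov's inequality is thus needed only for the nonnegative quantity $\mathbb E_\theta S(x)$. Redraw the orders until this quantity is at most twice its bound from Theorem 4.1(b), and then take the best $\theta$.

With Lemma 5.2 and (5), this gives $C(x)\le D(\pi)+\lambda S(\pi)$ for a suitable integer $\lambda=O(\sqrt{\log n})$. By (6) and integrality, $C(x)\le D(x')+\lambda S(x')$ for all $x'$.

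With Lemma 5.1, the Cauchy–Schwarz inequality and (5), we obtain a constant $K\ge1$ such that

$$C(x)\le D(\pi)+K\sqrt{WS(\pi)}\le D(x')+\lambda S(x')+\frac{K^2W}{4\lambda}+\frac14 .$$

Try all powers of two $\lambda$ from $1$ to $2\max\{1,K^2W\}$.

- If $S(x')=0$, a value $\lambda\ge K^2W$ gives $C(x)\le D(x')$ by integrality.
- Otherwise $1\le S(x')\lesssim W$. A value within a factor two of $\max\{1,\sqrt{W/S(x')}\}$ gives $C(x)-D(x')\lesssim\sqrt{WS(x')}$.

Return the cheapest labeling found in all these runs. □

## 6 Necessity of the two conditions

Every constraint from $\mathcal Z$, and every unary constraint, can be represented by a *penalty*. This is a cost that is zero when the constraint holds and lies between two positive constants otherwise. For a zero set, use the corresponding separation term. For a set of minimizers, use the exact term together with the label costs $-u_j$, and subtract the minimum from the label costs of one vertex. For a unary constraint, use label costs $0$ and $1$.

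**Theorem (Takhanov [4]; in this form, Kolmogorov and Živný [5]).** *If $\mathcal Z$ admits no operations as in the definition of tameness, then minimizing label costs subject to constraints from $\mathcal Z$ is NP-hard.*

**Proof of Theorem 2.1(c):** Replace each constraint by its penalty, multiplied by a weight so large that one violation exceeds the total range of the label costs. If the instance is feasible, an optimal solution $x'$ has $S(x')=0$, and $D(x')$ is its label cost. Any $x$ with $C(x)\le D(x')$ is then feasible and optimal. □

**Theorem (Khot, Kindler, Mossel and O'Donnell [16], with [17]).** *Assume the Unique Games Conjecture. For each $q\ge2$ there is $\kappa_q>0$ with the following property. For every sufficiently small $\varepsilon>0$, given equations $\xi_i-\xi_j=b$ over $\mathbb Z_q$ of total weight one, it is NP-hard to distinguish whether the least violated weight is at most $\varepsilon$ or at least $\kappa_q\sqrt\varepsilon$.*

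**Proof of the hardness part of Theorem 2.1(b):** Restrict a nontrivial permutation in $\mathcal R$ to one of its cycles, of length $q\ge2$, and identify that cycle with $\mathbb Z_q$.

Equalities can be removed from the defining formula by identifying variables. This does not identify the two free variables, since the permutation is not the identity. Composing between $1$ and $q$ copies of the formula defines each equation $\xi_i-\xi_j=b$.

Replace every equation by the penalties of its formula, using fresh auxiliary vertices and the weight of the equation. There are constants $K_0,c_0>0$ such that:

- $W\le K_0$;
- a solution violating weight at most $\varepsilon$ extends to a labeling $x'$ with $D(x'),S(x')\le K_0\varepsilon$;
- every labeling costs at least $c_0$ times the least violated weight.

In the first case of the cited theorem, the two guarantees in question give cost at most $K_0(1+f)\varepsilon$ and $K_0(\varepsilon+\kappa\sqrt\varepsilon)$ respectively. In the second case every labeling costs at least $c_0\kappa_q\sqrt\varepsilon$. With $\kappa=c_0\kappa_q/(2K_0)$ and $\varepsilon$ small, either guarantee distinguishes the two cases. □

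## 7 Algorithmic consequences and examples

The separation costs used in vision usually vanish when all their vertices agree. For these, the classification takes a simple form, and the slackness conditions of [1] can be met term by term.

**Theorem 7.1.** *Let $\Lambda=\emptyset$, and let every function in $\Gamma$ vanish on constant tuples.*

**(a)** *The model is tame if and only if all its zero sets are closed under minimum and maximum for one linear order of $L$. Otherwise (1) is NP-hard to achieve for every $f$, even one depending on the instance.*

**(b)** *If such an order exists, one maximum flow gives a labeling $x$ and a feasible dual solution $y$ of $\mathrm{LP}_1$ such that, for a constant $f$,*

$$y_p=c_{p,x_p}+\sum_{(e,j)\text{ at }p}y_{e,j,x_p}\quad\forall p,\qquad\quad \sum_jy_{e,j,(x_e)_j}\ge w_e\phi_e(x_e)/f\quad\forall e .$$

*Applied after multiplying the weights by $f$, this yields (2), and hence (1).*

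For a single binary relation, the order in (a) is the tractability criterion of [23]. The graph in (b) is a version of Ishikawa's [24].

**Proof:** (a) Given the order, take $\sqcap=\min$, $\sqcup=\max$, and projections for $\mathrm{mj}$ and $\mathrm{mn}$.

Conversely, suppose the model is tame. Give $L$ the uniform distribution, let $\mathbf A$ be the family of singletons, and break ties by any fixed order of the subsets of $L$. Each binary projection of a zero set contains the diagonal, so its components have equal sides. Lemma 3.5(a) applies with $\mathbf A'=\mathbf A$. By 3.1(a), every zero set is closed under minimum and maximum in ORDER$(\mathbf A)$. The hardness claim is Theorem 2.1(c).

(b) Number the labels $1,\dots,k$ in order. For the zero set $R$ of $\phi$, list all implications $t_i\ge a\Rightarrow t_j\ge b$ that hold on $R$, with $a,b\ge2$.

These implications define $R$. Indeed, let $t$ satisfy them, and let $s^i$ be the least tuple of $R$ whose $i$-th coordinate is at least $t_i$. It exists because $R$ contains the constant tuples. Then $s^i\le t$, so $t=\max_is^i\in R$.

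Let $\psi(t)$ be a sufficiently small constant multiple of the number of violated implications. Then $\phi/f\le\psi\le\phi$ for a constant $f$.

Shift the label costs to be nonnegative. For each vertex $p$, build a path from the source to the sink through nodes $(p,2),\dots,(p,k)$. Its $a$-th arc has capacity $c_{p,a}$, and its reverse arcs have infinite capacity. The node $(p,a)$ lies on the source side exactly when $x_p\ge a$. Add one arc for each implication of each term, from premise to conclusion, with its weight in $w_e\psi_e$ as capacity. Let $x$ be given by a minimum cut.

If the arc for $t_i\ge a\Rightarrow t_j\ge b$ in term $e$ carries flow $g$, add $g$ to $y_{e,i,a'}$ for all $a'\ge a$, and subtract $g$ from $y_{e,j,b'}$ for all $b'\ge b$. Then

$$\sum_jy_{e,j,t_j}\le w_e\psi_e(t)\qquad\text{for all }t.$$

Equality holds at $t=x_e$, because forward arcs of the cut are saturated and backward arcs are empty.

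Let $F_{p,a}$ be the net flow on the $a$-th arc of the path of $p$. Flow conservation gives

$$c_{p,a}+\sum_{(e,j)\text{ at }p}y_{e,j,a}=F_{p,1}+(c_{p,a}-F_{p,a}).$$

The bracket is nonnegative and vanishes at $a=x_p$. Set $y_p=F_{p,1}$ and undo the shift. Summing the conditions in (b) gives $D(x)+S(x)/f\le\sum_py_p$, which proves the last claim. □

We close with examples, all having $\Lambda=\emptyset$.

**Semimetrics and tolerances.** The zero set of a semimetric is the diagonal, so any order works in Theorem 7.1. A cost on a line that vanishes exactly when $|a-b|\le1$ also qualifies. The same tolerance on a cycle of at least four labels falls in case (c). To see this, let $a$ be the least label in a proposed order and let $b<c$ be its neighbors. The maximum of $(a,c)$ and $(b,b)$ is $(b,c)$, which has positive cost.

**Permutation costs.** Let the zero sets be graphs of permutations of $L$, not all the identity. The model is tame: take the two projections for $\sqcap,\sqcup$, and let majority and minority return their first argument on three distinct labels. It is not rigid, so it lies in the second case. An inconsistent triangle of equations over $\mathbb Z_q$ has fractional cost zero, so the dual of $\mathrm{LP}_f$ cannot certify any factor here.

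**A constant factor without a common order.** Take $L=\{0,1,2\}$, the Potts cost, and two costs with zero sets $\{(0,1),(1,2)\}$ and $\{(1,2),(2,0)\}$. A common order would need $0<1\Leftrightarrow1<2\Leftrightarrow2<0$, which is impossible. Nevertheless, the orientation $0\to1\to2\to0$ shows that the model is tame.

By 3.1(c), a nontrivial permutation in $\mathcal R$ would be a rotation of $L$. The majority operation that returns $0$ on three distinct labels preserves $\mathcal Z$ but no nontrivial rotation. The model is therefore rigid, and Theorem 2.1(a) gives a constant factor.

The constants obtained from Lemma 3.6 grow quickly with $k$, and we have not optimized them. The best constant for a particular model is not determined here.

## References

[1] N. Komodakis and G. Tziritas, "Approximate labeling via the primal-dual schema," Technical Report CSD-TR-2005-01, University of Crete, 2005.

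[2] J. Kleinberg and É. Tardos, "Approximation algorithms for classification problems with pairwise relationships: metric labeling and Markov random fields," *Journal of the ACM*, vol. 49, 2002.

[3] Y. Boykov, O. Veksler, and R. Zabih, "Fast approximate energy minimization via graph cuts," *IEEE Transactions on Pattern Analysis and Machine Intelligence*, vol. 23, 2001.

[4] R. Takhanov, "A dichotomy theorem for the general minimum cost homomorphism problem," in *STACS*, 2010.

[5] V. Kolmogorov and S. Živný, "The complexity of conservative valued CSPs," *Journal of the ACM*, vol. 60, 2013.

[6] P. Hell and A. Rafiey, "The dichotomy of minimum cost homomorphism problems for digraphs," *SIAM Journal on Discrete Mathematics*, vol. 26, 2012.

[7] A. Ene, J. Vondrák, and Y. Wu, "Local distribution and the symmetry gap: approximability of multiway partitioning problems," in *SODA*, 2013.

[8] V. Dalmau, A. Krokhin, and R. Manokaran, "Towards a characterization of constant-factor approximable finite-valued CSPs," *Journal of Computer and System Sciences*, vol. 97, 2018.

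[9] I. DeHaan, N. Huang, and E. Lee, "On the constant-factor approximability of minimum cost constraint satisfaction problems," in *APPROX*, 2025.

[10] M. Kozik and S. Živný, "Constant-factor approximation of MinCostCSP with a conservative majority polymorphism," arXiv:2607.10667, 2026.

[11] L. Barto and M. Kozik, "Robustly solvable constraint satisfaction problems," *SIAM Journal on Computing*, vol. 45, 2016.

[12] V. Dalmau, M. Kozik, A. Krokhin, K. Makarychev, Y. Makarychev, and J. Opršal, "Robust algorithms with polynomial loss for near-unanimity CSPs," *SIAM Journal on Computing*, vol. 48, 2019.

[13] M. Charikar, K. Makarychev, and Y. Makarychev, "Near-optimal algorithms for unique games," in *STOC*, 2006.

[14] E. Chlamtáč, K. Makarychev, and Y. Makarychev, "How to play unique games using embeddings," in *FOCS*, 2006.

[15] P. Raghavendra and N. Tan, "Approximating CSPs with global cardinality constraints using SDP hierarchies," in *SODA*, 2012.

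[16] S. Khot, G. Kindler, E. Mossel, and R. O'Donnell, "Optimal inapproximability results for MAX-CUT and other 2-variable CSPs?" *SIAM Journal on Computing*, vol. 37, 2007.

[17] E. Mossel, R. O'Donnell, and K. Oleszkiewicz, "Noise stability of functions with low influences: invariance and optimality," *Annals of Mathematics*, vol. 171, 2010.

[18] C. Chekuri, S. Khanna, J. Naor, and L. Zosin, "Approximation algorithms for the metric labeling problem via a new linear programming formulation," in *SODA*, 2001.

[19] K. Baker and A. Pixley, "Polynomial interpolation and the Chinese remainder theorem for algebraic systems," *Mathematische Zeitschrift*, vol. 143, 1975.

[20] T. Gallai, "Transitiv orientierbare Graphen," *Acta Mathematica Academiae Scientiarum Hungaricae*, vol. 18, 1967.

[21] M. Goemans and D. Williamson, "Improved approximation algorithms for maximum cut and satisfiability problems using semidefinite programming," *Journal of the ACM*, vol. 42, 1995.

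[22] M. Grötschel, L. Lovász, and A. Schrijver, *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.

[23] A. Gupta, P. Hell, M. Karimi, and A. Rafiey, "Minimum cost homomorphisms to reflexive digraphs," in *LATIN*, 2008.

[24] H. Ishikawa, "Exact optimization for Markov random fields with convex priors," *IEEE Transactions on Pattern Analysis and Machine Intelligence*, vol. 25, 2003.
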